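# Chaining Diffusion Models: Worst-case Wasserstein Accuracy from a Normalized Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for large objects are trained with losses normalized per particle or per pixel. We determine how much such a loss can guarantee. Consider any objective, fixed independently of the data law, that averages a nonnegative per-example loss and whose optimal value is at most one for every data law. Suppose it is minimized to within $\varepsilon^2$. On every compact metric space, the smallest achievable worst-case 1-Wasserstein error is, up to universal constants, $\varepsilon$ times the largest value of Talagrand's functional $\gamma_2$ on subsets of at most $2^{1/\varepsilon^2}$ points.

On every compact Euclidean domain, Gaussian denoising with a suitable weighting is an optimal objective, although the sampler in this statement is not explicit. For shapes in $[0,1]^d$, $d\ge3$, of resolution dimension $\alpha\in[2,d]$, the optimal error has order $\varepsilon\log(1/\varepsilon)$ if $\alpha=2$ and $\varepsilon^{2/\alpha}$ if $\alpha>2$. An explicit diffusion with particle branching attains these rates with constants independent of the cardinality. Standard denoising of i.i.d. points at a single large cardinality has constant worst-case error.

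## 1. Introduction

Convergence theorems for score-based generative models bound the sampling error by the total squared error of the score (Chen et al., 2023; Benton et al., 2024). For a cloud of $N$ points, this total is $N$ times the per-particle error. At a fixed per-particle accuracy, the guarantee therefore disappears as $N$ grows.

Park, Kim and Alaa (2024) asked how diffusion models should be restructured to remain robust as $N\to\infty$. Their mean-field chaos diffusion models use a relative entropy divided by $N$, subdivide training across geometrically growing cardinalities, and branch particles during sampling. Their experiments suggest that this helps at large $N$. Their analysis does not determine what a normalized loss guarantees about the *distribution of shapes*, or whether another restructuring could do better.

We answer both questions in the worst case by optimizing over the training objective itself. The answer is given by generic chaining, and particle branching is one way to carry out the chaining. There are three contributions.

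- **A Chaining Law for Training Objectives.** We find the optimal error, up to universal constants, on every compact metric space and at every accuracy (Theorem 3.1). The lower bound covers all normalized objectives that are linear in the data law, and samplers with unlimited computation.

- **Optimality of Gaussian Denoising.** On compact Euclidean domains, denoising with weight uniform in $\sqrt{\mathrm{SNR}}$, up to a suitable horizon, is an optimal objective when paired with a non-explicit sampler. For the usual stochastic sampler with a bounded denoiser, we prove a dimension-free Wasserstein bound. It involves one additional loss, which can be estimated from the sampler's own trajectories (Theorem 3.3).

- **Optimality of Particle Branching.** For shapes of resolution dimension $\alpha\in[2,d]$ with $d\ge3$, an explicit branching diffusion attains the optimal rate (Theorem 4.3). Changing the noise schedule of the standard model does not achieve this at large $N$ (Proposition 4.2).

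## 2. Normalized Training Objectives

### 2.1 Score-based Generative Models

Let $\theta\sim\Pi$ be a data point in $\mathbb R^D$ and let $G$ be a standard Gaussian vector. Up to rescaling, a diffusion model observes $s\theta+G$, where $s=\sqrt{\mathrm{SNR}}$. It fits a denoiser $g$ by solving

$$
\textbf{(P0)}\qquad \min_g\int \mathbb E\,|g(s,s\theta+G)-\theta|^2\,w(ds)
$$

for a weighting $w$. In the time variable $t=s^2$, the usual stochastic sampler is

$$
dY_t=g(\sqrt t,\,Y_t/\sqrt t)\,dt+dB_t,\qquad Y_0=0. \tag{1}
$$

Dividing an error bound by $N$ does not make it informative. Suppose the data law is $\frac12(\mu_0^{\otimes N}+\mu_1^{\otimes N})$. The model $\mu_0^{\otimes N}$ drops one of the two shapes, yet its relative entropy per particle with respect to the data is at most $(\log2)/N$. This is a version of an observation of Theis et al. (2016). It leads to our question.

> **Q1.** *Over all ways of designing the loss and the sampler, how accurate a distribution does a small normalized excess loss guarantee?*

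### 2.2 Objectives and Samplers

Let $T$ be a compact subset, with at least two points, of a complete separable metric space $(E,\rho)$. Write $\mathcal W$ for the 1-Wasserstein distance between laws on $E$.

**Definition 2.1 (Normalized objective).** An *objective* consists of a set $\mathcal G$ of models and a loss $\ell:\mathcal G\times T\to[0,\infty]$, measurable in its second argument. Put

$$
L(g,\Pi)=\int\ell(g,\theta)\,\Pi(d\theta),\qquad L^*(\Pi)=\inf_{g\in\mathcal G}L(g,\Pi).
$$

The objective is *normalized* if $L^*(\Pi)\le1$ for every $\Pi\in\mathcal P(T)$. A model is *$\varepsilon$-accurate for $\Pi$* if $L(g,\Pi)\le L^*(\Pi)+\varepsilon^2$. A *sampler* is any map $g\mapsto Q_g\in\mathcal P(E)$.

The normalization fixes the unit in which the loss is measured. Without it, rescaling the loss would change the meaning of $\varepsilon$. We study

$$
\textbf{(P1)}\qquad \Delta_T(\varepsilon)=\inf_{\substack{\text{normalized objectives,}\\ \text{samplers}}}\ \sup\big\{\mathcal W(\Pi,Q_g):\ \Pi\in\mathcal P(T),\ g\text{ is }\varepsilon\text{-accurate for }\Pi\big\}.
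$$

We call the inner supremum the *worst-case error* of the objective and sampler.

**Scope.** Draw an input $Y$ and a Hilbert-space-valued target $V$ from any fixed kernel given $\theta$, with $\mathbb E[|V|^2\mid\theta]\le1$. Then $\ell(g,\theta)=\mathbb E[|g(Y)-V|^2\mid\theta]$ is normalized. This allows independent or common noise, flow matching with an independent source, masking, random cardinalities, fixed encodings and Sobolev norms. Normalized cross-entropy losses are also covered. Objectives whose corruption depends on $\Pi$, such as minibatch transport couplings, are not.

### 2.3 The Chaining Functional

Let $S$ be a finite metric space. A refining sequence of partitions $(\mathcal A_k)_{k\ge0}$ of $S$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Let $A_k(\theta)$ be the cell containing $\theta$. Talagrand's functional and its truncation are

$$
\gamma_2(S)=\inf_{(\mathcal A_k)}\max_{\theta\in S}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(\theta),\qquad
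\Gamma_n(T)=\sup_{S\subset T,\ |S|\le2^n}\gamma_2(S).
$$

Throughout, $\varepsilon\in(0,1]$ and $n=\lfloor\varepsilon^{-2}\rfloor$.

| Domain | Order of $\Delta_T(\varepsilon)$ | Optimal objective |
|---|---|---|
| Compact metric space | $\varepsilon\,\Gamma_n(T)$ | Weighted cross-entropy on a tree |
| Compact subset of $\mathbb R^D$ | $\varepsilon\,\Gamma_n(T)$ | Gaussian denoising, **(P2)** |
| Shapes $\mathcal S_2$, $d\ge3$ | $\varepsilon\log(1/\varepsilon)$ | Branching diffusion, **(P3)** |
| Shapes $\mathcal S_\alpha$, $2<\alpha\le d$ | $\varepsilon^{2/\alpha}$ | Branching diffusion, **(P3)** |

**Table 1. Optimal worst-case errors.** The last two rows assume $\varepsilon\le1/2$.

## 3. Training with an Optimal Objective

### 3.1 The Chaining Law

**Theorem 3.1 (Chaining law).** *There is a universal constant $c>0$ such that, for every compact $T$ and every $\varepsilon\in(0,1]$,*

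$$
c\,\varepsilon\,\Gamma_n(T)\ \le\ \Delta_T(\varepsilon)\ \le\ 4\,\varepsilon\,\Gamma_n(T).
$$

For the upper bound, the model generates $\theta$ from coarse to fine. A mistake at a fine level moves the sample only a short distance, so fine decisions can receive little weight.

For the lower bound, a good sampler forces $L^*$ to be uniformly concave with respect to $\mathcal W$. A function with values in $[0,1]$ has only a limited amount of concavity, and $\gamma_2$ measures that limit. The model that causes the error is a near-minimizer for the average of two data laws, so no artificial perturbation of a network is involved.

**Corollary 3.2 (Entropy form).** *Suppose that the logarithm of the $r$-covering number of $T$ has order $r^{-\alpha}$ as $r\to0$, with $\alpha>0$ and $\alpha\ne2$. Then $\Delta_T(\varepsilon)\asymp\varepsilon^{\min(1,2/\alpha)}$, with constants depending on $T$.*

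When $\alpha>2$, an excess loss of $\varepsilon^2$ thus controls the distribution down to the resolution at which a sample takes about $\varepsilon^{-2}$ bits to describe.

### 3.2 Gaussian Score Matching

Let $T\subset\mathbb R^D$ carry the Euclidean metric. Per-pixel norms are covered by rescaling $T$. For a horizon $\bar s>0$, consider, over measurable $g$,

$$
\textbf{(P2)}\qquad \min_g\ \mathcal J(g,\Pi),\qquad \mathcal J(g,\Pi)=\int_0^{\bar s}\mathbb E\,|g(s,s\theta+G)-\theta|^2\,ds .
$$

The likelihood weighting would be $s\,ds$. Compared with it, (P2) gives less weight to low noise levels.

**Theorem 3.3 (Gaussian denoising).** *There are universal constants $C_0,C$ such that the following hold for every $D$ and every compact $T\subset\mathbb R^D$.*

*(a) Let $\bar s=n/\Gamma_n(T)$. The objective $\mathcal J/(C_0\Gamma_n(T))$ is normalized. Any two laws on $T$ for which the same $g$ is $\varepsilon$-accurate are within distance $C\varepsilon\Gamma_n(T)$. Hence a sampler that returns any such law has worst-case error of order $\Delta_T(\varepsilon)$.*

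*(b) Let $\bar s>0$ be arbitrary, let $\Pi\in\mathcal P(T)$, and let $g$ be bounded. Run (1) and output $\hat\theta=g(\bar s,Y_{\bar s^2}/\bar s)$. Put*

$$
\mathcal E=\mathcal J(g,\Pi)-\inf_{g'}\mathcal J(g',\Pi),\qquad
\mathcal L=\mathcal J(g,\Pi)+\int_0^{\bar s}\mathbb E\,|g(s,Y_{s^2}/s)-\hat\theta|^2\,ds .
$$

*Then*

$$
\mathcal W(\Pi,\operatorname{Law}\hat\theta)\le2\sqrt{\mathcal E\mathcal L}+\sqrt{2\mathcal L/\bar s}.
$$

The second term of $\mathcal L$ is the denoising loss of the model on its own trajectories. With the horizon in (a), the usual sampler with a bounded $\varepsilon$-accurate denoiser attains the optimal order whenever this term is $O(\Gamma_n(T))$. No Lipschitz or log-concavity assumption is used.

## 4. Subdivision for Point Clouds

A *shape* is a probability measure on $[0,1]^d$. We take $E$ to be the probability measures on $\mathbb R^d$ with finite first moment, with $\rho=W_1$. Thus $\mathcal W$ compares distributions of shapes. For a cloud $x\in(\mathbb R^d)^N$, write $\nu_x=\frac1N\sum_i\delta_{x_i}$ and $\|x\|^2=\frac1N\sum_i|x_i|^2$.

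**Definition 4.1 (Resolution dimension).** Fix $d\ge3$, $\alpha\in[2,d]$ and $A\ge2\sqrt d$. The class $\mathcal S_\alpha$ consists of the shapes $\mu$ such that, for every $k\ge0$, some cloud $y$ of $2^k$ points in $[0,1]^d$ satisfies $W_2(\mu,\nu_y)\le A2^{-k/\alpha}$.

This class is closed, hence compact. It contains every measure supported on a $(1/\alpha)$-Hölder curve $[0,1]\to[0,1]^d$ with Hölder constant $A$. To see this, lift the measure to $[0,1]$ and cut it into $2^k$ quantile pieces, whose lengths $l_i$ sum to at most one. Choosing one point per piece gives

$$
W_2^2\le A^22^{-k}\sum_il_i^{2/\alpha}\le A^22^{-2k/\alpha}.
$$

Space-filling curves now give the main examples, for suitable $A$. The class $\mathcal S_2$ contains all measures on a Lipschitz image of the square, including finite clouds of any size. The class $\mathcal S_d$ contains all shapes.

**Failure at a Single Cardinality.** Let $w$ be a measure on $(0,\infty)$ of total mass at most one. The standard per-particle objective is

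$$
\ell(g,\mu)=\int\frac{1+s^2}{2d}\,\mathbb E\,\|g(s,sX+G)-X\|^2\,w(ds),\qquad X\sim\mu^{\otimes N}. \tag{2}
$$

Up to a factor of two, this includes per-coordinate data prediction and noise prediction under any distribution of noise levels.

**Proposition 4.2.** *The objective (2) is normalized. If $N\ge48\varepsilon^{-6}$, its worst-case error on $\mathcal S_\alpha$ is at least $1/4$, for every $w$ and every sampler.*

**Particle Branching.** Let $\varepsilon\le1/2$. Set

$$
K=\lceil\log_2\varepsilon^{-2}\rceil,\qquad J=\lceil\varepsilon^{-2}\rceil,\qquad \kappa=3A+2\sqrt d+2.
$$

Let $n_0$ be the least power of two that is at least $2\log((K+1)/\varepsilon^2)$. Level $k$ has $N_k=\max(2^k,n_0)$ particles and length scale $r_k=2^{-k/\alpha}$.

Given a shape $\mu$, start from the cloud $X_{-1}$ of $n_0$ points at the origin. For $k=0,\dots,K$, produce training data in three steps.

1. **Branch.** Let $U_k$ be $X_{k-1}$, with each point duplicated if needed to reach $N_k$ points.
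2. **Match.** Take the $2^k$-point cloud from Definition 4.1 and repeat its points equally to get $N_k$ points. Order the result $y_k$ to minimize $\|y_k-U_k\|$. Let $V_k$ be the projection of $(y_k-U_k)/r_k$ onto $\{v:\|v\|\le\kappa\}$.
3. **Diffuse.** With a fresh Brownian motion $B_k$, set $Z_k(\tau)=\tau V_k+B_k(\tau)$ and $X_k=U_k+r_kZ_k(1)$.

The clouds and orderings are chosen measurably, as minimizers of continuous functions over compact sets. A model is a family of measurable maps $g_k(\tau,u,z)$ with $\|g_k\|\le\kappa$. Put $\Xi=\sum_{k=0}^Kr_k\sqrt{N_k}$ and $w_k=r_k\sqrt{N_k}/\Xi$. The objective is

$$
\textbf{(P3)}\qquad\min_g\ \sum_{k=0}^K\frac{w_k}{\kappa^2J}\sum_{j=0}^{J-1}\mathbb E\,\big\|g_k\big(\tfrac jJ,U_k,Z_k(\tfrac jJ)\big)-V_k\big\|^2 .
$$

It is normalized, because $g=0$ has loss at most one.

**Sampling.** The sampler starts from the same cloud and branches in the same way, obtaining $\hat U_k$ from $\hat X_{k-1}$. From $\hat Z_k(0)=0$ it takes $J$ steps

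$$
\hat Z_k(\tfrac{j+1}J)=\hat Z_k(\tfrac jJ)+\tfrac1J\,g_k\big(\tfrac jJ,\hat U_k,\hat Z_k(\tfrac jJ)\big)+J^{-1/2}G_{k,j}, \tag{3}
$$

with independent standard Gaussians $G_{k,j}$. It then sets $\hat X_k=\hat U_k+r_k\hat Z_k(1)$. The output is $\nu_{\hat X_K}$.

### 4.1 Analysis of the Branching Model

**Theorem 4.3 (Optimality of branching).** *Let $d\ge3$, $\alpha\in[2,d]$ and $\varepsilon\le1/2$. Define*

$$
\delta_\alpha(\varepsilon)=\begin{cases}\varepsilon\log(1/\varepsilon),&\alpha=2,\\ \varepsilon^{2/\alpha},&\alpha>2.\end{cases}
$$

*There are constants $c,C>0$, depending only on $(d,\alpha,A)$, with the following properties.*

*(a) For every $\Pi\in\mathcal P(\mathcal S_\alpha)$ and every model that is $\varepsilon$-accurate for (P3),*

$$
\mathcal W(\Pi,\operatorname{Law}\nu_{\hat X_K})\le C\,\delta_\alpha(\varepsilon).
$$

*(b) Every normalized objective and sampler on $\mathcal S_\alpha$ has worst-case error at least $c\,\delta_\alpha(\varepsilon)$.*

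**Independence of Cardinality.** The sampler makes $O(\varepsilon^{-2}\log(1/\varepsilon))$ network calls, each on $O(\varepsilon^{-2})$ particles. It can be continued through any number of further levels, with arbitrary drifts bounded by $\kappa$. This adds at most $\sum_{k>K}r_k(\kappa+\sqrt d)=O(\varepsilon^{2/\alpha})$ to the error. Part (a) therefore holds uniformly over all output cardinalities $2^mN_K$.

**Level Weights.** For $\alpha=2$, the weights $w_k$ are equal once $2^k\ge n_0$. The total squared error at level $k$ is then weighted in proportion to $2^{-k}$. This has the same form as the weighting that Park et al. propose for branching ratio two. Our targets and branching rule differ from theirs, and Theorem 4.3 is not a guarantee for their algorithm.

## 5. Related Works

**Guarantees for Diffusion Models.** Much recent work controls the number of score evaluations (Chen et al., 2026; Aghapour and Bayraktar, 2026; Wainwright, 2026) or bounds it from below (Xun and Price, 2026). These results fix Gaussian corruption and measure the total score error. We allow unlimited evaluations and optimize the objective. Oko et al. (2023) use the fact that errors at low noise cause small Wasserstein displacements. Theorem 3.3(b) measures these displacements by denoising losses, which avoids explicit dimension factors.

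**Calibration and Chaining.** For a fixed loss, relating excess risk to estimation error through the concavity of the Bayes risk is standard (Steinwart, 2007; Bao, 2023). Lemma A.4 adapts the duality between uniform convexity and martingale inequalities (Pisier, 1975; Srebro et al., 2011). The exponent in Corollary 3.2 corresponds to the regret exponent for Lipschitz experts (Kleinberg et al., 2019). The geometric input to our lower bound is Talagrand's partitioning theorem. The least-squares identity in Appendix A.4 is not new; see Chatterjee (2014) and Zadik (2026) for the link between Gaussian estimation error and Gaussian width. To our knowledge, the characterization of (P1) and the two optimality theorems for diffusion objectives are new.

**Diffusion Models for Unstructured Data.** Coarse-to-fine generation appears in wavelet models (Guth et al., 2022), models with changing dimension (Campbell et al., 2023), and mean-field subdivision (Park et al., 2024; Li et al., 2026). Matching particles to data points during training follows Klein et al. (2023) and Hui et al. (2025). Proposition 4.2 uses the fact that classes with equal means still separate at high noise, as studied by Achilli et al. (2026).

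## 6. Conclusion

For normalized objectives that are linear in the data law, the best worst-case Wasserstein guarantee is determined by a truncated $\gamma_2$ functional. Gaussian denoising is an optimal objective on compact Euclidean domains. For the shape classes considered here, a branching diffusion is optimal and its error does not grow with cardinality.

The results concern population losses. They do not bound the data or network size needed to reach accuracy $\varepsilon$, and a particular trained network may do better than its loss guarantees. The lower bound at $\alpha=2$ uses terraced surfaces, and we do not claim that its logarithm is sharp for smooth surfaces. We also leave open whether an efficient sampler attains Theorem 3.3(a) for every $\varepsilon$-accurate model.

## A. Appendix

### A.1 Notations

We write $\langle\Pi,f\rangle=\int f\,d\Pi$ and $\Gamma=\Gamma_n(T)$. Note that $n\le\varepsilon^{-2}\le2n$. By Kantorovich–Rubinstein duality, $\mathcal W(\Pi,\Pi')$ is the supremum of $\langle\Pi-\Pi',f\rangle$ over 1-Lipschitz $f$. Points are *$a$-separated* if their pairwise distances are at least $a>0$.

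### A.2 Cited Results and Lemmas

**Theorem A.1** (a special case of Talagrand, 2014, Theorem 2.3.16). *Let $S$ be a finite metric space. Let $F$ be a nonnegative function of its nonempty subsets that is nondecreasing under inclusion. Suppose that*

$$
F\Big(\bigcup_iH_i\Big)\ge a\sqrt q+\min_iF(H_i)
$$

*whenever $q\ge1$ is an integer, $t_1,\dots,t_{2^q}\in S$ are $a$-separated, and each nonempty $H_i\subset S$ lies within distance $a/16$ of $t_i$. Then $\gamma_2(S)\le C(F(S)+\operatorname{diam}S)$ for a universal $C$.*

We also use the following standard facts.

**(F1)** For finite $S\subset\mathbb R^D$, $\mathbb E\max_{\theta\in S}G\cdot\theta\le C\gamma_2(S)$. For any finite metric space, $\gamma_2(S)\le C\big(\operatorname{diam}S+\sum_{k\ge1}2^{k/2}e_k(S)\big)$, where $e_k(S)$ is the smallest covering radius with $2^{2^k}$ centers in $S$ (Talagrand, 2014, Chapter 2).

**(F2)** Let $Y_t=tV+B_t$, with $V$ bounded and independent of $B$. Then $m_t=\mathbb E[V\mid Y_t]=\mathbb E[V\mid Y_{[0,t]}]$ is a martingale, and $Y_t-\int_0^tm_u\,du$ is a Brownian motion in the filtration of $Y$. Two unit diffusions with the same starting point and bounded drifts $a,a'$ have path relative entropy $\frac12\mathbb E\int|a-a'|^2dt$, with the expectation under the first (Liptser and Shiryaev, 2001, Chapter 7).

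**(F3)** If $\log\mathbb E_Qe^{\lambda(h-\mathbb E_Qh)}\le v\lambda^2/2$ for all real $\lambda$, then $|\mathbb E_Ph-\mathbb E_Qh|\le\sqrt{2v\,\mathrm{KL}(P\|Q)}$ (Boucheron et al., 2013, Lemma 4.18).

**(F4)** (Gilbert–Varshamov.) For every $m\ge1$ there are an integer $q$ with $\max(1,m/16)\le q\le m$ and $2^q$ binary words of length $m$, any two of which differ in at least $m/4$ places.

**Lemma A.2 (Net).** *There is $S\subset T$ with $|S|\le2^n$ whose covering radius $r$ satisfies $r\le\Gamma\sqrt{2/n}\le2\varepsilon\Gamma$.*

*Proof.* If $|T|\le2^n$, take $S=T$. Otherwise choose $2^n$ points successively, each as far as possible from the preceding ones. These points are $r$-separated, where $r$ is their covering radius.

If $n=1$, then $\gamma_2(S)\ge r$. If $n\ge2$, choose $k$ with $n/2\le2^k<n$. Some cell of any admissible $\mathcal A_k$ contains two points, so $\gamma_2(S)\ge2^{k/2}r\ge r\sqrt{n/2}$. ∎

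For a finite nonempty set $S\subset T$, define

$$
F_n(S)=\sup\ \mathbb E\max_{\theta\in S}\sum_{j=1}^nf_j(\theta).
$$

The supremum is over independent random 1-Lipschitz functions $f_j$ on $S$, each with a finitely supported law that is invariant under $f_j\mapsto-f_j$. The functional $F_n$ is finite and nonnegative. It is nondecreasing under inclusion: extend each $f_j$ to a 1-Lipschitz function on the larger set, and multiply by an independent sign.

**Lemma A.3 (Growth).** *Let $1\le q\le n$. Let $(t_\omega)_{\omega\in\{\pm1\}^q}$ be $a$-separated, and let each finite nonempty $H_\omega$ lie within distance $a/16$ of $t_\omega$. Then*

$$
F_n\Big(\bigcup_\omega H_\omega\Big)\ge\frac a8\sqrt{nq}+\min_\omega F_n(H_\omega).
$$

*Proof.* Independently for each $\omega$, take functions $(f_{\omega,j})_{j\le n}$ that nearly attain $F_n(H_\omega)$. Subtract from each its value at a fixed point of $H_\omega$. This preserves symmetry and the expected maximum, and gives $|f_{\omega,j}|\le a/8$.

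Partition $\{1,\dots,n\}$ into blocks $I_1,\dots,I_q$, each of size at least $n/(2q)$. With fresh independent signs $\sigma_j$, define

$$
f_j(\theta)=f_{\omega,j}(\theta)+\tfrac a4\,\sigma_j\omega_i\qquad(\theta\in H_\omega,\ j\in I_i).
$$

Points in different sets $H_\omega$ are at distance at least $7a/8$, while the values of $f_j$ at them differ by at most $3a/4$. So the $f_j$ are 1-Lipschitz. They are also independent and symmetric.

Choose $\omega_i$ to be the sign of $\sum_{j\in I_i}\sigma_j$, and then maximize over $H_\omega$. This choice of $\omega$ is independent of all the $f_{\omega,j}$, so those functions contribute at least $\min_\omega F_n(H_\omega)$, up to an arbitrarily small error. Khintchine's inequality gives

$$
\mathbb E\Big|\sum_{j\in I_i}\sigma_j\Big|\ge\sqrt{|I_i|/2}\ge\tfrac12\sqrt{n/q}.
$$

The signs therefore contribute at least $\frac a8\sqrt{nq}$. ∎

**Lemma A.4 (Duality).** *Every finite nonempty $S\subset T$ satisfies $\Delta_T(\varepsilon)\ge\varepsilon^2F_n(S)/3$.*

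*Proof.* Fix a normalized objective and a sampler with worst-case error less than $\delta$. On $\mathcal P(S)$, the function $L^*$ is concave and takes values in $[0,1]$. For laws $\Pi,\Pi'$ with midpoint $\bar\Pi$, put

$$
\operatorname{gap}(\Pi,\Pi')=L^*(\bar\Pi)-\tfrac12L^*(\Pi)-\tfrac12L^*(\Pi')\ge0.
$$

Suppose this gap is less than $\varepsilon^2/2$. A sufficiently good near-minimizer $g$ for $\bar\Pi$ then satisfies

$$
[L(g,\Pi)-L^*(\Pi)]+[L(g,\Pi')-L^*(\Pi')]<\varepsilon^2.
$$

Both brackets are nonnegative, so $g$ is $\varepsilon$-accurate for both laws. The triangle inequality through $Q_g$ gives $\mathcal W(\Pi,\Pi')<2\delta$.

Now suppose $\mathcal W(\Pi,\Pi')\ge2\delta$. Contract both laws linearly toward $\bar\Pi$ by the factor $u=2\delta/\mathcal W(\Pi,\Pi')$. The new pair is at distance exactly $2\delta$, so its gap is at least $\varepsilon^2/2$. By concavity, its gap is at most $u\operatorname{gap}(\Pi,\Pi')$. With $\lambda=2\delta/\varepsilon^2$, it follows that every pair satisfies

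$$
\tfrac12\mathcal W(\Pi,\Pi')\le\delta+\lambda\operatorname{gap}(\Pi,\Pi'). \tag{4}
$$

For $h:S\to\mathbb R$, let $\Lambda(h)=\sup_{\Pi\in\mathcal P(S)}\{\langle\Pi,h\rangle+\lambda L^*(\Pi)\}$. If $f$ is 1-Lipschitz, then (4) gives

$$
\begin{aligned}
\frac{\Lambda(h+f)+\Lambda(h-f)}2
&=\sup_{\Pi,\Pi'}\Big\{\langle\bar\Pi,h\rangle+\lambda L^*(\bar\Pi)+\tfrac12\langle\Pi-\Pi',f\rangle-\lambda\operatorname{gap}(\Pi,\Pi')\Big\}\\
&\le\Lambda(h)+\delta .
\end{aligned}
$$

Apply this successively to independent symmetric $f_1,\dots,f_n$. Since $\max h\le\Lambda(h)$ and $\Lambda(0)\le\lambda$, we obtain $F_n(S)\le\lambda+n\delta\le3\delta/\varepsilon^2$. Let $\delta$ decrease to $\Delta_T(\varepsilon)$. ∎

### A.3 Proof of the Chaining Law

**Theorem 3.1, lower bound.** Let $S\subset T$ with $2\le|S|\le2^n$. Any $2^q$ separated points of $S$ have $q\le n$. By Lemma A.3, the functional $8F_n/\sqrt n$ satisfies the hypothesis of Theorem A.1. The same lemma, applied to two singletons, gives $\operatorname{diam}S\le8F_n(S)/\sqrt n$. Hence $F_n(S)\ge c\sqrt n\,\gamma_2(S)$. Lemma A.4 gives $\Delta_T(\varepsilon)\ge c'\varepsilon\gamma_2(S)$, and we take the supremum over $S$.

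**Theorem 3.1, upper bound.** Take the net $S$ from Lemma A.2. Choose an admissible sequence on $S$ whose chaining sums are at most $2\Gamma$. We may assume it consists of singletons from some level $k_*$ onward.

Send each $\theta\in T$ to its nearest point in $S$, breaking ties in a fixed order. Let $A_k(\theta)$ be the cell of that point, and let $D_k(\theta)$ be the diameter of this cell.

A model $g$ assigns to each cell at a level $k<k_*$ a probability vector on its children. Define

$$
\ell(g,\theta)=\sum_{k<k_*}\lambda_k(\theta)\log\frac1{g(A_{k+1}(\theta)\mid A_k(\theta))},\qquad \lambda_k=\frac{2^{-k/2}D_k}{4\Gamma}.
$$

The uniform model has loss at most $\sum_k\lambda_k2^{k+1}\log2\le\log2$, so this objective is normalized. The weight $\lambda_k$ is constant on each cell at level $k$. The excess loss is therefore $\sum_k\mathbb E_\Pi[\lambda_k\mathrm{KL}_k]$, where $\mathrm{KL}_k$ is the relative entropy of the true law of the child of $A_k(\theta)$ with respect to $g(\cdot\mid A_k(\theta))$.

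The sampler descends the tree according to $g$. Couple it with the true descent, using a maximal coupling at each step for as long as they agree. The probability that both reach a given cell is at most its probability under $\Pi$. If they first separate at that cell, their endpoints are within its diameter. The Pinsker and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\mathcal W(\Pi,Q_g)&\le r+\sum_k\mathbb E\Big[D_k\sqrt{\mathrm{KL}_k/2}\Big]\\
&\le r+\Big(\sum_k\mathbb E[\lambda_k\mathrm{KL}_k]\Big)^{1/2}\Big(2\Gamma\,\mathbb E\sum_k2^{k/2}D_k\Big)^{1/2}\le4\varepsilon\Gamma .\qquad∎
\end{aligned}
$$

**Proof of Corollary 3.2.** If $S\subset T$ and $|S|\le2^n$, then $e_k(S)\le C2^{-k/\alpha}$, and $e_k(S)=0$ once $2^k\ge n$. By (F1), $\Gamma\le Cn^{\max(0,1/2-1/\alpha)}$.

Conversely, $\Gamma\ge\operatorname{diam}T$. Every set of at most $2^n$ points has covering radius at least $cn^{-1/\alpha}$, so Lemma A.2 also gives $\Gamma\ge cn^{1/2-1/\alpha}$. Apply Theorem 3.1. ∎

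### A.4 Proof for Gaussian Score Matching

**Lemma A.5 (Chaining in continuous time).** *Let $P_+$ and $P_-$ be laws of a pair $(\theta,(Y_t)_{t\le\bar s^2})$, with $\theta\in\mathbb R^D$ bounded. Let $(\mathcal F_t)$ be the filtration of $Y$. Suppose that $Y_t-\int_0^ta^\pm_u\,du$ is a standard $(\mathcal F_t)$-Brownian motion under $P_\pm$, where $a^\pm$ are bounded and progressively measurable. For a progressively measurable process $z$, put*

$$
\mathcal E=\sum_\pm\int_0^{\bar s}\mathbb E_\pm|a^\pm_{s^2}-z_{s^2}|^2ds,\qquad
\mathcal L=\sum_\pm\int_0^{\bar s}\mathbb E_\pm|\theta-z_{s^2}|^2ds .
$$

*Then the two laws of $\theta$ are within distance $2\sqrt{\mathcal E\mathcal L}+\sqrt{2\mathcal L/\bar s}$ in $\mathcal W$.*

*Proof.* Draw a fair sign $\eta$, and then draw $(\theta,Y)\sim P_\eta$. Unmarked expectations refer to this mixture. Fix a 1-Lipschitz $f:\mathbb R^D\to\mathbb R$, and set

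$$
\tau=\bar s^2,\qquad M_t=\mathbb E[\eta\mid\mathcal F_t],\qquad H_t=\mathbb E[f(\theta)\mid\mathcal F_t].
$$

The law of $Y$ is equivalent to Wiener measure, so both martingales are continuous. Since $M_0=0$,

$$
\tfrac12(\mathbb E_+f-\mathbb E_-f)=\mathbb E\langle M,H\rangle_\tau+\mathbb E[\eta(f(\theta)-H_\tau)], \tag{5}
$$

where angle brackets in this proof denote quadratic covariation.

We have $M_t=\tanh\big(\frac12\log\frac{dP_+}{dP_-}\big|_{\mathcal F_t}\big)$. The Girsanov and Itô formulas give

$$
d\langle M\rangle_t=\tfrac14(1-M_t^2)^2|a_t^+-a_t^-|^2dt.
$$

On $\mathcal F_t$, the density of $P_\pm$ with respect to the mixture is $1\pm M_t$. Moreover, $(1-M_t^2)^2\le2(1\pm M_t)$ and $|a^+-a^-|^2\le2\sum_\pm|a^\pm-z|^2$. Substituting $t=s^2$ yields

$$
\mathbb E\int_0^\tau t^{-1/2}\,d\langle M\rangle_t\le2\mathcal E .
$$

Next let $v(s)=\mathbb E(f(\theta)-H_{s^2})^2$. This function is nonincreasing. Comparing $H_{s^2}$ with the predictor $f(z_{s^2})$ shows that $v(s)\le\mathbb E|\theta-z_{s^2}|^2$. Hence

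$$
\mathbb E\int_0^\tau t^{1/2}\,d\langle H\rangle_t=\int_0^{\bar s}\mathbb E(H_\tau-H_{s^2})^2ds\le\int_0^{\bar s}v(s)\,ds\le\mathcal L/2 .
$$

By the Kunita–Watanabe inequality, the first term on the right of (5) is at most $\sqrt{\mathcal E\mathcal L}$. The second is at most $\sqrt{v(\bar s)}\le\sqrt{\mathcal L/(2\bar s)}$. Take the supremum over $f$. ∎

**Proof of Theorem 3.3(a).** Take the net $S$ from Lemma A.2, with covering radius $r$. Given $s\theta+G$, let $\tilde\theta_s$ be a least-squares estimate in $S$. It attains the maximum in

$$
\psi(s)=\max_{u\in S}\Big\{G\cdot(u-\theta)-\frac s2|u-\theta|^2\Big\}.
$$

For fixed $G$, this function is piecewise affine, and $\psi'(s)=-\frac12|\tilde\theta_s-\theta|^2$ almost everywhere. By (F1), $\mathbb E\psi(0)\le C\Gamma$. Taking $u$ nearest to $\theta$ gives $\mathbb E\psi(\bar s)\ge-\bar sr^2/2\ge-\Gamma$. Thus, for every $\theta\in T$,

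$$
\int_0^{\bar s}\mathbb E|\tilde\theta_s-\theta|^2ds=2\,\mathbb E[\psi(0)-\psi(\bar s)]\le C_0\Gamma .
$$

This proves normalization.

Suppose $g$ is $\varepsilon$-accurate for both $\Pi_+$ and $\Pi_-$. Under $P_\pm$, let $\theta\sim\Pi_\pm$ and $Y_t=t\theta+B_t$. By (F2), the drifts $a^\pm$ are the respective optimal denoisers. Apply Lemma A.5 with $z_t=g(\sqrt t,Y_t/\sqrt t)$.

Then $\mathcal E$ is the sum of the two excess values of $\mathcal J$, so $\mathcal E\le2C_0\Gamma\varepsilon^2$. Likewise $\mathcal L$ is the sum of the two values of $\mathcal J$, so $\mathcal L\le4C_0\Gamma$. Since $\bar s=n/\Gamma$, the lemma gives $\mathcal W(\Pi_+,\Pi_-)\le C\varepsilon\Gamma$. Theorem 3.1 shows that this order is optimal. ∎

**Proof of Theorem 3.3(b).** Define $P_+$ and $z$ as above, with $\Pi_+=\Pi$. Let $P_-$ be the law of $(\hat\theta,Y)$ under (1), which has a unique weak solution because $g$ is bounded. Then $a^-=z$, and Lemma A.5 is the claimed inequality. ∎

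### A.5 Failure at a Single Cardinality

**Proof of Proposition 4.2.** The model $g(s,y)=0$ for $s\le1$ and $g(s,y)=y/s$ for $s>1$ has loss at most one. So (2) is normalized.

Let $\mathbf e$ be the first coordinate vector. Put $\mu_0=\delta_{\mathbf e/2}$ and $\mu_1=\frac12(\delta_0+\delta_{\mathbf e})$. Both lie in $\mathcal S_\alpha$, and $W_1(\mu_0,\mu_1)=1/2$. For an input $y$, let $u_i=y_i\cdot\mathbf e-s/2$. The optimal denoisers of particle $i$ under these two shapes are

$$
\tfrac12\mathbf e\qquad\text{and}\qquad\tfrac12\big(1+\tanh(su_i/2)\big)\mathbf e .
$$

Their squared difference is at most $\min(1/4,\,s^2u_i^2/16)$.

Let $g$ use the second denoiser if $\frac1N\sum_iu_i^2>1+s^2/8$, and the first otherwise. Under the two shapes, $u_i^2$ has mean $1$ or $1+s^2/4$, and variance at most $2+s^2$. By Chebyshev's inequality, $g$ chooses wrongly with probability at most $64(2+s^2)/(Ns^4)$. Its excess loss at level $s$ is therefore at most

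$$
\frac{1+s^2}2\min\Big\{\frac{16(2+s^2)}{Ns^4},\ \frac{s^2(1+s^2/4)}{16}\Big\}.
$$

For $s\ge1$, this is at most $48/N$. For $s\le1$, it is at most $\min\{48/(Ns^4),s^2\}\le(48/N)^{1/3}$. Thus $g$ is $\varepsilon$-accurate for both $\delta_{\mu_0}$ and $\delta_{\mu_1}$. Any output law is at distance at least $1/4$ from one of them. ∎

### A.6 Proof for Particle Branching

In this section, constants depend only on $(d,\alpha,A)$. We use the inequality $W_1(\nu_x,\nu_{x'})\le\|x-x'\|$, and the fact that duplication does not change an empirical measure.

**Proof of Theorem 4.3(a).**

*Step I: the training process approaches the shape.* By Gaussian concentration,

$$
\mathbb P\big(\|B_k(1)\|>\sqrt d+1\big)\le e^{-N_k/2}\le\varepsilon^2/(K+1).
$$

So with probability at least $1-\varepsilon^2$, we have $\|B_k(1)\|\le\sqrt d+1$ at every level.

On this event, the projection defining $V_k$ is never active. This holds at $k=0$ because $\|y_0\|\le\sqrt d$. If it holds at level $k-1$, then $X_{k-1}=y_{k-1}+r_{k-1}B_{k-1}(1)$. The triangle inequality through $\mu$ and $\nu_{y_{k-1}}$ gives

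$$
\|y_k-U_k\|=W_2(\nu_{y_k},\nu_{X_{k-1}})\le Ar_k+(A+\sqrt d+1)r_{k-1}\le\kappa r_k .
$$

In particular, $W_1(\nu_{X_K},\mu)\le Cr_K$ on this event.

On every outcome, $\|X_K\|\le\sum_kr_k(\kappa+\|B_k(1)\|)$, and this sum has bounded second moment. Applying Cauchy–Schwarz on the exceptional event gives

$$
\mathbb E\,W_1(\nu_{X_K},\mu)\le C(r_K+\varepsilon)\le C\varepsilon^{2/\alpha}. \tag{6}
$$

*Step II: the entropy of one level.* Let $P_k(u,\cdot)$ be the conditional law of $X_k$ given $U_k=u$, with $\mu\sim\Pi$. Let $Q_k(u,\cdot)$ be the corresponding kernel of the sampler. Put $m_k(\tau)=\mathbb E[V_k\mid U_k,Z_k(\tau)]$ and

$$
\beta_k=\frac1{\kappa^2J}\sum_{j<J}\mathbb E\big\|g_k\big(\tfrac jJ,U_k,Z_k(\tfrac jJ)\big)-m_k(\tfrac jJ)\big\|^2 .
$$

The conditional means form an admissible model and minimize (P3). Hence $\sum_kw_k\beta_k\le\varepsilon^2$.

Interpolate (3) as a diffusion whose drift is constant between grid times. Apply (F2) conditionally on $U_k$, followed by data processing. Orthogonality of martingale increments gives

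$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(P_k(U_k,\cdot)\,\|\,Q_k(U_k,\cdot)\big)
&\le\frac{N_k}2\Big(\kappa^2\beta_k+\frac1J\sum_{j<J}\mathbb E\big\|m_k(\tfrac{j+1}J)-m_k(\tfrac jJ)\big\|^2\Big)\\
&\le\frac{N_k\kappa^2}2\Big(\beta_k+\frac1J\Big).
\end{aligned}\tag{7}
$$

*Step III: chaining across levels.* Let $f$ be 1-Lipschitz for $W_1$. Let $h_k(x)$ be the expectation of $f(\nu_{\hat X_K})$ when the sampler is continued from $\hat X_k=x$. Then $h_K(x)=f(\nu_x)$ and $h_{k-1}(X_{k-1})=Q_kh_k(U_k)$. Therefore

$$
\mathbb Ef(\nu_{X_K})-\mathbb Ef(\nu_{\hat X_K})=\sum_{k=0}^K\mathbb E\big[(P_k-Q_k)h_k(U_k)\big]. \tag{8}
$$

Because the drifts are bounded, every $x$ satisfies

$$
|h_k(x)-f(\nu_x)|\le\sum_{i>k}r_i(\kappa+\sqrt d)\le Cr_k.
$$

Under $Q_k(u,\cdot)$, we also have $\|\hat X_k-u\|\le r_k(\kappa+\|G\|)$, where $G$ is the sum of the Gaussian increments at level $k$. Hence

$$
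|h_k(\hat X_k)-f(\nu_u)|\le Cr_k(1+\|G\|).
$$

The sub-Gaussian norm of $\|G\|$ is at most $C\sqrt d$, uniformly in $N_k$. So $h_k$ satisfies the hypothesis of (F3) under $Q_k(u,\cdot)$, with $v=Cr_k^2$. By (7) and Jensen's inequality, the absolute value of (8) is at most

$$
C\sum_kr_k\sqrt{N_k}\sqrt{\beta_k+1/J}=C\,\Xi\sum_kw_k\sqrt{\beta_k+1/J}\le C\sqrt2\,\Xi\,\varepsilon .
$$

Finally,

$$
\Xi\le\sum_{k=0}^K2^{k(1/2-1/\alpha)}+C\sqrt{n_0},\qquad n_0\le C\log(1/\varepsilon),\qquad 2^K\le2\varepsilon^{-2}.
$$

Thus $\Xi\varepsilon\le C\delta_\alpha(\varepsilon)$. Together with (6), this proves (a). ∎

**Proof of Theorem 4.3(b) for $\alpha>2$.** Choose nested families $\mathcal C_i$ of $2^{\lfloor i\alpha\rfloor}$ dyadic cubes of side $2^{-i}$, so that all cubes at a given level have the same number of children. This is possible because $\lfloor(i+1)\alpha\rfloor-\lfloor i\alpha\rfloor\le d$.

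Let $j$ be the largest integer for which $m=2^{\lfloor j\alpha\rfloor}\le n$. Then $m\ge2^{-d}n$ and $2^{-j}\ge(2n)^{-1/\alpha}$. For a binary word indexed by $\mathcal C_j$, put mass $1/m$ in each cube, at its center shifted by $\pm2^{-j-2}\mathbf e$ according to the bit.

These measures lie in $\mathcal S_\alpha$. For $2^k\ge m$, they are represented exactly by $2^k$ points. For smaller $k$, repeat the centers of $\mathcal C_{\lfloor k/\alpha\rfloor}$ equally. The resulting $W_2$ error is at most $\sqrt d\,2^{-k/\alpha}$.

The possible atom locations are $2^{-j-1}$-separated. The words from (F4) therefore give a set $S$ of $2^q$ measures that are $2^{-j-3}$-separated in $W_1$, with $m/16\le q\le n$. Lemma A.3, applied to singletons, gives $F_n(S)\ge cn^{1-1/\alpha}$. Lemma A.4 then gives $\Delta_{\mathcal S_\alpha}(\varepsilon)\ge c\varepsilon^{2/\alpha}$. ∎

**Proof of Theorem 4.3(b) for $\alpha=2$.** Let $b=1024$, and let $j_*$ be the largest integer with $b^{2j_*}\le n$. For $0\le j\le j_*$, divide $[0,1)^2$ into $b^{2j}$ squares of side $b^{-j}$. By (F4), choose a code of $2^{q_j}$ words indexed by these squares, with $b^{2j}/16\le q_j\le n$.

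Regard each word $\omega_j$ as a $\{0,1\}$-valued function on the unit square. For a choice of one word per level, put

$$
h=\frac12\sum_{j=0}^{j_*}b^{-j}\omega_j,\qquad \mu_h=\operatorname{Law}\big(U,h(U),0,\dots,0\big),\qquad U\sim\operatorname{Unif}[0,1)^2 .
$$

Let $S$ be the finite set of all these measures.

We have $0\le h\le1$. On a dyadic square of side $2^{-i}$, the oscillation of $h$ is at most $2^{-i}$. Choose one graph point above each such square, with $i=\lfloor k/2\rfloor$, and duplicate the points if $k$ is odd. The $W_2$ error is at most $\sqrt6\,2^{-k/2}$. Hence $S\subset\mathcal S_2$.

Suppose the words of $h$ and $h'$ first differ at level $j$. They then differ on at least a quarter of the squares at that level. For any two points $u,u'$ in one such square,

$$
|h(u)-h'(u')|\ge\frac{b^{-j}}2-\frac{b^{-j}}{2(b-1)}\ge\frac{b^{-j}}4 .
$$

If $u$ lies in the concentric square of half the side length, it is also at distance at least $b^{-j}/4$ from the complement of the original square. So at least $1/16$ of the mass of $\mu_h$ is at distance at least $b^{-j}/4$ from the graph of $h'$. This gives

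$$
W_1(\mu_h,\mu_{h'})\ge a_j:=b^{-j}/64.
$$

If instead the words agree through level $j$, then

$$
W_1(\mu_h,\mu_{h'})\le\sup|h-h'|\le\frac{b^{-j}}{2(b-1)}\le\frac{a_j}{16}.
$$

After fixing the words at levels less than $j$, the subsets indexed by $\omega_j$ thus satisfy the hypotheses of Lemma A.3 with $a=a_j$. Applying that lemma from the last level to the first gives

$$
F_n(S)\ge\sum_{j=0}^{j_*}\frac{a_j}8\sqrt{nq_j}\ge\frac{(j_*+1)\sqrt n}{2048}.
$$

Since $j_*+1\ge c\log(1/\varepsilon)$, Lemma A.4 gives $\Delta_{\mathcal S_2}(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$. ∎
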